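# The Exact Regret Constant of Decentralized Stochastic Bandits over Arbitrary Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents who play the same $K$-armed stochastic bandit and communicate over an arbitrary sequence of directed graphs. We prove a separation theorem: the optimal coefficient of $\log T$ in the total regret equals the optimal single-agent coefficient times a number $\kappa\in[1,N]$ that depends on the network alone. This number is the value of a covering linear program. The theorem holds for every bandit model with a unique best arm, whatever the reward distributions and however the arms are related. We also give a necessary and sufficient condition for a deterministic or random network to match a centralized agent: for every $\epsilon>0$, with probability tending to one, some agent must be able to reach all others between rounds $t^{1-\epsilon}$ and $t$. Under this condition the agents need no knowledge of the network. Finally, for Bernoulli rewards and deterministic networks, we prove a dichotomy for the decentralized Thompson Sampling algorithm of Lalitha and Goldsmith. It attains the Lai–Robbins constant whenever any algorithm can, and otherwise it has polynomial regret on some instances.

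## I. Introduction

In a stochastic multi-armed bandit, an agent repeatedly selects one of $K$ arms and receives a random reward. Its regret is the reward lost by not always playing the best arm. In the standard models the optimal regret after $T$ rounds is $(c+o(1))\log T$. The constant $c$ was identified by Lai and Robbins [2] for unrelated arms and by Graves and Lai [3] for structured models.

When $N$ agents face the same bandit, their total regret has constant $Nc$ if they never communicate and $c$ if they share everything. Sensor networks and peer-to-peer systems lie between these extremes. Their links fail, work in one direction only, or disappear for long periods.

Lalitha and Goldsmith [1] proposed a Bayesian approach in which each agent counts its own observation $N$ times and then averages its log-posterior with those of its neighbors. For Bernoulli rewards and a fixed graph, they showed that the resulting Thompson Sampling algorithm attains $c$. They observed logarithmic regret in simulations with gossip and link failures, and left open the analysis of time-varying graphs and of larger classes of bandits. This raises three questions. What is the optimal constant for a given network and model? When does it equal the centralized constant? When does posterior merging attain it?

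### A. Contributions

- We determine the optimal constant for every deterministic time-varying directed network and every model with a unique best arm (Theorem 1). Both bounds are black-box reductions, so no formula for the single-agent constant is needed.
- We characterize the deterministic and random networks on which the centralized constant is achievable (Theorem 2). One algorithm works on all of them, without knowing the links or $N$. On every other network it matches isolated play.
- We show that decentralized Thompson Sampling attains the centralized constant on exactly those deterministic networks, among the ones where it is defined, on which any algorithm can (Theorem 3). We also prove its optimality under the gossip and link-failure models of [1], for Bernoulli rewards.
- We compute $\kappa$ for several topologies, and show that knowing the links in advance can be worth a factor of order $N$.

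### B. Related Work

The closest work is by Liu, Chen and Zhang [4]. They consider Bernoulli arms and agents who all exchange their full histories at prescribed times. They find the optimal constant in terms of the density of those times on a logarithmic scale. In our language their networks alternate between the complete and the empty graph. Theorem 1 removes the restrictions on both the network and the model.

On a fixed graph, logarithmic regret has been obtained by running consensus [5], [6], and with no dependence on the diameter by message passing [7]. The Lai–Robbins constant is attained by electing a leader [8], and by gossiping arm recommendations after phases of polynomially growing length [9], [10]. Link failures and delays are studied in [11]. Leader-based black-box reductions for fixed graphs appear in [12], [13]. The connectivity conditions in these works are sufficient ones, whereas ours are also necessary.

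We use several known ideas. Recommending a random past play is from [14], and combining the votes of separate learners is used for best-arm identification in [15]. Covering programs arise in bandits with side observations [16]. Our analysis of Thompson Sampling uses the thresholds and a comparison inequality of [17]. It follows [18] in first showing that the best arm is played often, and it uses the contraction argument of [19].

*Notation:* We write $[n]=\{1,\dots,n\}$ and $z^+=\max(z,0)$. Logarithms are natural. The divergence between Bernoulli laws is $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.

## II. Problem Formulation

There are $N\ge2$ agents and $K\ge2$ arms. A *model* is a set $\Theta$ of instances. An instance $\theta$ assigns to each arm $k$ a distribution of observations and a real mean reward $\mu_k$. We assume only that every instance has a unique best arm. Let $\Delta_k=\max_l\mu_l-\mu_k$, and let $\Delta$ be the smallest positive gap. In round $t$, agent $i$ plays an arm $A^{(i)}_t$ and observes an independent draw $Y^{(i)}_t$ from it.

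A *network* is a sequence $\mathcal G=(G_t)_{t\ge1}$ of directed graphs on $[N]$. After the plays of round $t$, agent $j$ may send any message to $i$ if $(j,i)\in G_t$. Messages travel one hop per round. Agents may use private and shared randomness. A random network is independent of all other randomness. Unless stated otherwise, a policy may depend on the whole network, including its future links.

The total regret of a policy, which is $N$ times the per-agent regret of [1], and its *constant* are
$$R_\theta(T)=\sum_{i=1}^N\sum_{t=1}^T\mathbb E_\theta\big[\Delta_{A^{(i)}_t}\big],\qquad C(\theta)=\limsup_{T\to\infty}\frac{R_\theta(T)}{\log T}.$$
The policy is *consistent* if $R_\theta(T)=o(T^\beta)$ for all $\theta$ and all $\beta>0$. A function $c:\Theta\to[0,\infty]$ is *achievable* if, for every $\delta>0$, some consistent policy has $C\le(1+\delta)c$ on all of $\Theta$.

The same definitions apply to a single-agent policy $\pi$, whose regret and constant we denote by $R^\pi_\theta$ and $C^\pi$. Let $c^*(\theta)$ be the infimum of $C^\pi(\theta)$ over consistent $\pi$. For Bernoulli arms with means in $(0,1)$ and best arm $1$,
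$$c^*=\sum_{k\ne1}\frac{\Delta_k}{d(\mu_k,\mu_1)},\tag{1}$$
and this function is achievable [2], [18].

Write $(j,s)\to(i,t)$ if $s<t$ and there are agents $j=j_s,j_{s+1},\dots,j_t=i$ such that, for each $u$, either $j_u=j_{u+1}$ or $(j_u,j_{u+1})\in G_u$. The *cone*
$$\mathcal C_i(t)=\{(j,s):(j,s)\to(i,t)\}$$
is the set of plays that can influence agent $i$ in round $t$.

For a nonnegative array $x=(x_{j,s})$, let $x(\mathcal C)$ be its sum over a set $\mathcal C$. Let $X_j(T)=\sum_{s\le T}x_{j,s}$ and $X(T)=\sum_jX_j(T)$. We call $x$ a *cover* if $\liminf_t x(\mathcal C_i(t))/\log t\ge1$ for every $i$. Its *rate* is $\limsup_T X(T)/\log T$. Define
$$\kappa(\mathcal G)=\inf\{\text{rate of }x:\ x\text{ is a cover}\}.$$
We have $1\le\kappa\le N$, because $x(\mathcal C_i(t))\le X(t)$ and because $x_{j,s}=1/s$ is always a cover.

For $\epsilon\in(0,1)$, let $I_\epsilon(t)$ be the window of rounds $[s,t)$ with $s=\lceil t^{1-\epsilon}\rceil$. It is *rooted* if some agent $j$ has $(j,s)\to(i,t)$ for all $i$. It is *connected* if the union of its graphs is connected when directions are ignored. A rooted window is connected.

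## III. Decentralized MAB Algorithms

We first describe a framework that extends any single-agent policy $\pi$ to a network. A *test* is a single-agent experiment that makes a bounded number of plays, uses no earlier data, and ends by voting for an arm. Each test has a fixed positive *weight*. Votes carry the label of the agent and the number of the test, so none is counted twice.

> **Algorithm 1: Decentralized Voting** (at agent $i$)
>
> **Input:** a policy $\pi$, a margin $\delta\in(0,1)$, a list of tests, a starting rule.
>
> For $t=1,2,\dots$:
> 1. If no test is in progress and the starting rule says so, start the next test.
> 2. If a test is in progress, make its next play.
> 3. Otherwise, if the known votes for some arm have total weight at least $(1+\delta)\log t$, play such an arm.
> 4. Otherwise, make the next play of a private *backup* copy of $\pi$, which sees only its own observations.
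> 5. Send all known votes along the outgoing links of $G_t$.

### A. Planned and Reactive Voting

The $\ell$-th *standard test* runs a fresh copy of $\pi$ for $2^\ell$ rounds. It votes for the arm played in a uniformly random one of these rounds, and its weight is $\omega_\ell=(1-\delta)\log 2^\ell$. We combine these tests with one of two starting rules.

- **Planned voting** is given a cover $x$. Agent $i$ starts a test if its own finished tests have total weight below $(1+3\delta)X_i(2t)$.
- **Reactive voting** is given nothing about the network. An agent starts a test if all the votes it knows have total weight below $\Lambda(t):=(1+2\delta)\log(2t)$.

Neither rule looks at which arms received the votes. The timetable of tests is therefore determined by the network.

### B. Decentralized Thompson Sampling

The algorithm of [1] uses doubly stochastic matrices $W_t$. We assume that $(W_t)_{ij}>0$ exactly when $i=j$ or $(j,i)\in G_t$, and that all positive entries are at least a constant $w>0$. The matrices are part of the network.

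For Bernoulli rewards, agent $i$ holds a posterior $\mathsf{Beta}(a_k^{(i)}(t),b_k^{(i)}(t))$ for each arm $k$, initially $\mathsf{Beta}(1,1)$. It draws independent samples $\xi_k^{(i)}(t)$ from these posteriors and plays the arm with the largest sample. With the learning rate $\eta=N$ of [1], the tempered update followed by the merge is
$$a_k^{(i)}(t+1)=\sum_j(W_t)_{ij}\Big(a_k^{(j)}(t)+NY_t^{(j)}\mathbf 1\{A_t^{(j)}=k\}\Big).$$
The same formula updates $b_k$, with $1-Y_t^{(j)}$ in place of $Y_t^{(j)}$.

## IV. Regret Analysis

**Theorem 1 (Separation).** *Fix any model and any deterministic network $\mathcal G$. A function $c$ is achievable by a single agent if and only if $\kappa(\mathcal G)\,c$ is achievable on $\mathcal G$. In particular, for every instance,*
$$\inf_{\text{consistent policies on }\mathcal G}\ \limsup_{T\to\infty}\frac{R_\theta(T)}{\log T}=\kappa(\mathcal G)\,c^*(\theta).$$

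**Remark 1 (Optimality).** Whenever $c^*$ is achievable by a single agent, planned voting achieves $\kappa c^*$ on all instances simultaneously. Examples are Bernoulli arms and Gaussian linear bandits [20]. If $c^*$ is not achievable, the theorem says that the network scales the whole trade-off between instances by $\kappa$.

**Theorem 2 (Matching a centralized agent).** *Fix any model and any deterministic or random network. Consider the condition*
$$\mathsf P\big(I_\epsilon(t)\text{ is rooted}\big)\to1\quad\text{for every }\epsilon\in(0,1).\tag{R}$$

*(a) Reactive voting with a consistent $\pi$ is consistent. Its constant is always at most $\frac{1+2\delta}{1-\delta}NC^\pi$, and under (R) it is at most $\frac{1+2\delta}{1-\delta}C^\pi$.*

*(b) Fix $\epsilon\in(0,1)$ and let $q=\limsup_t\mathsf P(I_\epsilon(t)\text{ is not rooted})$. Every consistent policy, even one that knows the realized network in advance, satisfies*
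$$C(\theta)\ge\Big(1+\frac{q\epsilon}{N-\epsilon}\Big)c^*(\theta)\quad\text{for all }\theta.$$

*In particular, a deterministic network has $\kappa=1$ if and only if it satisfies (R).*

**Theorem 3 (Decentralized Thompson Sampling).** *Consider Bernoulli arms with $1>\mu_1>\mu_2\ge\dots\ge\mu_K>0$. Let $q_\epsilon(t)$ be the probability that $I_\epsilon(t)$ is not connected.*

*(a) If $q_\epsilon(t)=O(t^{-2})$ for every $\epsilon\in(0,1)$, then the constant of decentralized Thompson Sampling equals (1).*

*(b) For every $\epsilon\in(0,1)$ and every $\beta<1-\big(1-\frac\epsilon2\big)\frac{\log(1-\mu_1)}{\log(1-\mu_2)}$, its regret satisfies $R(t)\ge q_\epsilon(t)\,t^\beta$ for all large $t$.*

*(c) Let the network be deterministic. If $\kappa=1$, the algorithm attains (1) on every instance. If $\kappa>1$ and $\mu_1$ is close enough to $\mu_2$, then $R(t)\ge t^\beta$ for some $\beta>0$ and infinitely many $t$.*

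The theorems are proved in Appendix B.

*Proof sketch:* A run of $\pi$ of length $n$ costs about $C^\pi\log n$ and names the best arm with error probability about $1/n$. Over independent runs the costs add, and so do the logarithms of the error probabilities. Any agent can thus buy evidence in small portions at the fixed price $C^\pi$. An agent in round $t$ needs evidence $\log t$ inside its cone, and the cheapest way to supply it is an optimal cover.

For the converse, a single agent can simulate a cone of a network policy. It pays the regret inside the cone and obtains evidence $\log t$. Linear programming duality gives a mixture of cones, the same for all instances, whose price is close to $C/\kappa$ or lower.

For Thompson Sampling, convex potentials limit the exploration of suboptimal arms on any network. The danger is that an agent overcounts a few failures of the best arm and abandons it. Frequent connected windows undo the overcounting in time. A window that is not connected allows a trap of polynomial expected cost.

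**Remark 2 (Comparison with previous work).** Condition (R) permits repeated silences from round $t$ to round $t^{1+o(1)}$. It does not require strong connectivity, and the agent who reaches the others may change from window to window. Theorem 3 shows that the algorithm of [1] tolerates such silences without modification, using $2K$ numbers per message.

**Remark 3 (Limitations).** The results are asymptotic in $T$ for fixed $N$, and the lower-order terms can be large. Voting needs distinct agent labels and forwards $O(N\sqrt{\log T})$ votes. For random networks that violate (R) we give bounds, but not the exact constant. Theorem 3 covers Bernoulli rewards only, and for random networks its parts (a) and (b) do not exhaust all cases.

## V. Examples

### A. Effect of Network Topology

**Corollary 1.** *Let $G_t$ equal a fixed directed graph $H$ in rounds $t_1<t_2<\cdots$ and be empty otherwise. Suppose that $\log t_n/\log t_{n+1}\to\alpha\in[0,1]$. With the conventions $0^0=1$ and $\alpha^\infty=0$,*
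$$\kappa=\min\Big\{\sum_jv_j:\ v\ge0,\ \ \sum_j\alpha^{\mathrm{dist}_H(j,i)}v_j\ge1\text{ for all }i\Big\}.\tag{2}$$

For $\alpha=1$, which includes static graphs, $\kappa$ is the number of strongly connected components with no incoming edge.

Suppose $H$ is undirected and some $v\ge0$ meets all constraints with equality. Then $v$ is also feasible for the dual program, so it is optimal. In this case $\kappa$ is the *magnitude* of $H$ at $\alpha$, Leinster's measure of the effective number of points in a graph [21]. This gives the following values.

| Graph | $\kappa$ |
|---|---|
| Complete | $N/(1+(N-1)\alpha)$ |
| Cycle, $N=2n+1$ | $N/(1+2\alpha+\dots+2\alpha^n)$ |
| $n\times n$ grid | $\big((n-(n-2)\alpha)/(1+\alpha)\big)^2$ |

In the first two rows $v$ is constant. For the grid it is the product of two copies of the solution for a path, which is $1/(1+\alpha)$ at the ends and $(1-\alpha)/(1+\alpha)$ elsewhere. The first row is the factor found in [4] for Bernoulli arms.

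### B. Random Links

Consider any stationary ergodic network whose links of positive probability contain a spanning tree directed away from a root. Each such link recurs forever almost surely, so the probability that a window is rooted tends to one with its length. Thus (R) holds, even if outages have infinite mean duration.

Next, let the links of a connected undirected graph with $M$ edges be active independently, with probability $p_t$ in round $t$.

- If $p_t\,t\log t\to\infty$, then (R) holds. Indeed, the window splits into $N-1$ parts on each of which $\sum p_u$ diverges, and with high probability every link is active in every part.
- If $p_t=O(1/(t\log t))$, then (R) fails, since the window is silent with probability bounded away from zero.
- If $tp_t\to\infty$, then $q_\epsilon(t)\le M\exp(-\sum_{u\in I_\epsilon(t)}p_u)=O(t^{-2})$, so Thompson Sampling is optimal. This covers the link failures simulated in [1], and the same bound covers their pairwise gossip.
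- If $p_t=\rho/t$ with $0<\rho<1/(2M)$, then $q_\epsilon(t)\ge t^{-\rho M\epsilon-o(1)}$. By Theorem 3(b), Thompson Sampling has polynomial regret when $\mu_1$ is close to $\mu_2$, although reactive voting achieves the centralized constant.

### C. Effect of Knowing the Links

Let $t_n=2^{2^n}$. In round $t_n$ an independent, uniformly random agent $h_n$ broadcasts to all others, and there are no other links. Every realization has $\kappa\le2$, as the cover $x_{h_n,t_n}=\log t_n$ shows.

**Corollary 2.** *On this random network, every consistent policy whose plays in round $t$ depend on the network only through $G_1,\dots,G_{t-1}$ has $C\ge Nc^*/2$.*

The advance knowledge used in Theorem 1 therefore cannot be dropped in general.

## VI. Conclusion and Future Work

The optimal regret constant on a deterministic network is the product of a statistical factor and a network factor. The network factor equals one exactly when the windows $[t^{1-\epsilon},t)$ are eventually rooted. For Bernoulli rewards, the same condition decides whether tempered posterior merging is optimal or inconsistent.

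It remains open to find the exact constant for random networks that violate (R), to allow several optimal arms, and to decide whether the dichotomy for Thompson Sampling holds for unbounded rewards.

## Appendix

### A. Preliminaries

- The *length* of a test is its maximal number of plays, and its *cost* is its expected regret. A test of weight $\omega$ is *reliable* at $\theta$ if it votes for a suboptimal arm with probability at most $e^{-\omega}$. The $\ell$-th standard test errs with probability at most $R^\pi_\theta(2^\ell)/(2^\ell\Delta)$. For consistent $\pi$, it is therefore reliable for all large $\ell$.

- In Algorithm 1 we regard the runs of all tests and backups as drawn in advance, independently of each other and of the network. This does not change the law of the process.

- Given a network policy, let $r_{j,s}=\mathbb E_\theta[\Delta_{A_s^{(j)}}\mid\mathcal G]$. A single agent can simulate the policy by making $N$ plays per simulated round. This *full simulation* has regret at most $R_\theta(T)$ after $T$ plays.

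- The *cone test* $(i,t)$, for $t\ge2$, draws the agents' randomness and simulates only the plays in $\mathcal C_i(t)$, in order of time. This is possible because $A_s^{(j)}$ depends only on the observations in $\mathcal C_j(s)$, and $(j,s)\in\mathcal C_i(t)$ implies $\mathcal C_j(s)\subseteq\mathcal C_i(t)$. The test votes for the arm played by $i$ in a uniformly random round before $t$, and has weight $(1-\delta)\log t$. On a deterministic network its cost is $r(\mathcal C_i(t))$, and it errs with probability at most $R_\theta(t)/((t-1)\Delta)$. For a consistent policy it is reliable for all large $t$.

- For Thompson Sampling, let $m_k^{(i)}=a_k^{(i)}+b_k^{(i)}$ and $\hat\mu_k^{(i)}=a_k^{(i)}/m_k^{(i)}$. Let $n_k(t)$ count the plays of arm $k$ in the network before round $t$. Let $\mathcal F_t$ be generated by the network and the history before round $t$. With $\Phi(v,u)=W_{v-1}\cdots W_u$,
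$$a_k^{(i)}(v)=1+N\sum_{u<v}\sum_j\Phi(v,u)_{ij}\,Y_u^{(j)}\mathbf 1\{A_u^{(j)}=k\},\tag{3}$$
and likewise for $b_k^{(i)}$.

### B. Main Proofs

We first state six lemmata, which are proved in Appendix C. Lemmas 7–9 are in Appendix D.

**Lemma 1.** *Fix $\theta$. Suppose that the weights of the tests in Algorithm 1 tend to infinity, and that all but finitely many tests are reliable. Suppose there are constants $B,t_0$ such that, surely, for every agent and every $t\ge t_0$:*

*(i) the tests it has started by round $t$ have total weight at most $B\log t$;*

*(ii) the votes it knows at the start of round $t$ have total weight at least $(1+2\delta)\log t$.*

*Then the expected regret outside tests is at most $NR^\pi_\theta(T)+O(1)$. It is $o(\log T)$ if $C^\pi(\theta)<\infty$.*

**Lemma 2.** *Let $\pi$ be consistent. Then reactive voting is consistent, and so is planned voting with any cover of finite rate. Each test started by round $T$ has weight $O(\sqrt{\log T})$. If $U(T)$ is the total weight of these tests over all agents and $C^\pi(\theta)<\infty$, then*
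$$R_\theta(T)\le\frac{C^\pi(\theta)}{1-\delta}\,\mathbb E[U(T)]+o(\log T).\tag{4}$$

**Lemma 3.** *Let $\mathcal B_1,\mathcal B_2,\dots$ be finite nonempty batches of tests whose smallest weights tend to infinity. Suppose that, for each $\theta$, all tests in $\mathcal B_n$ are reliable for large $n$. Let $h(\theta)$ be the limit superior of the total cost of $\mathcal B_n$ divided by its total weight. If $\pi$ is consistent, then some consistent single-agent policy has constant at most $(1+2\delta)h(\theta)$ wherever $C^\pi(\theta)<\infty$.*

**Lemma 4.** *Let $0<\kappa'<\kappa(\mathcal G)$ and $n\ge2$. There is a finite nonempty multiset $\mathcal B_n$ of pairs $(i,t)$ with $t\ge n$ such that every nonnegative array with $X(T)\le\log T$ for all $T\ge n$ satisfies*
$$\sum_{(i,t)\in\mathcal B_n}x(\mathcal C_i(t))\le\frac1{\kappa'}\sum_{(i,t)\in\mathcal B_n}\log t.$$

**Lemma 5.** *Consider a consistent policy on a random network, and an instance with $C(\theta)<\infty$. For every $c<c^*(\theta)$ and every $i$, we have $\mathsf P\big(r(\mathcal C_i(t))\le c\log t\big)\to0$.*

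**Lemma 6.** *Under the hypothesis of Theorem 3(a), there is $\beta>0$ such that $\mathsf P(n_1(t)\le B\log t)=O(t^{-1-\beta})$ for every fixed $B>0$.*

#### 1) Proof of Theorem 1

Let $c$ be achievable by a single agent. Choose a consistent $\pi$ with $C^\pi\le(1+\delta)c$, and a cover of rate at most $(1+\delta)\kappa$. Under planned voting, the tests started by agent $j$ by round $T$, except the last, weigh at most $(1+3\delta)X_j(2T)$. Hence
$$U(T)\le(1+3\delta)X(2T)+O(\sqrt{\log T}).$$
By Lemma 2 the policy is consistent, with constant at most $\frac{(1+3\delta)(1+\delta)^2}{1-\delta}\kappa c$. Since $\delta$ is arbitrary, $\kappa c$ is achievable.

Conversely, take a consistent network policy with constant $C$, and fix $0<\kappa'<\kappa$. Regard the multisets of Lemma 4 as batches of cone tests. They do not depend on the instance.

Suppose $C(\theta)<C'<\infty$. For large $n$, the array $r/C'$ meets the hypothesis of Lemma 4. The cost of $\mathcal B_n$ per unit weight is then at most $C'/((1-\delta)\kappa')$. Apply Lemma 3 with the full simulation as $\pi$. It gives a consistent single-agent policy whose constant is at most
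$$\frac{1+2\delta}{1-\delta}\cdot\frac{C}{\kappa'}$$
on all of $\Theta$. Let $\delta\downarrow0$ and $\kappa'\uparrow\kappa$. It follows that if $\kappa c$ is achievable on $\mathcal G$, then $c$ is achievable by a single agent.

The formula for the infimum follows because the constant of any consistent policy is an achievable function. ∎

#### 2) Proof of Theorem 2

(a) An agent knows its own votes, so $U(T)\le N\Lambda(T)+O(\sqrt{\log T})$ on every network. With (4), this gives the first bound.

Assume (R) and fix an integer $J\ge3$. Set $u_J=T$ and $u_{l-1}=\lceil u_l^{1-1/l}\rceil$ for $l=J,\dots,2$. Then $\log u_l=(l/J+o(1))\log T$. With probability tending to one, all the windows $[u_{l-1},u_l)=I_{1/l}(u_l)$ are rooted. We work on this event.

Let $\mathcal K_i(u)$ be the set of votes known to $i$ at the start of round $u$, and let $\mathcal K(u)=\bigcap_i\mathcal K_i(u)$. Write $\omega(\cdot)$ for total weight. If $u\ge u_l$ with $l\ge2$, then $\mathcal K(u)$ contains $\mathcal K_j(u_{l-1})$ for a root $j$ of that window. Property (ii), verified in the proof of Lemma 2, gives $\omega(\mathcal K(u))\ge(1+2\delta)\log u_{l-1}$. Hence, for large $T$,
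$$\omega(\mathcal K(u))\ge\Lambda(u)-3\Lambda(T)/J\quad\text{for all }u\le T.\tag{5}$$
For $u<u_2$ this holds because the right side is negative.

Let $s_i\le T$ be the last round in which $i$ starts a test, and label the agents so that $s_1$ is the largest. The starting rule gives $\omega(\mathcal K_i(s_i))<\Lambda(s_i)$. The set $\mathcal K(s_i)$ lies in both $\mathcal K_i(s_i)$ and $\mathcal K_1(s_1)$. So (5) yields
$$\omega\big(\mathcal K_i(s_i)\setminus\mathcal K_1(s_1)\big)\le3\Lambda(T)/J.$$
Every test of agent $i$ except its last has its vote in $\mathcal K_i(s_i)$. Therefore
$$U(T)\le(1+3N/J)\Lambda(T)+O(\sqrt{\log T}).$$
The complementary event contributes $o(\log T)$ to $\mathbb E[U(T)]$. Apply (4) and let $J\to\infty$.

(b) We may assume $C(\theta)<\infty$ and $c^*(\theta)>0$. Fix $0<c<c^*(\theta)$ and put
$$s=\lceil t^{1-\epsilon}\rceil,\qquad\mathcal R(u)=\sum_j\sum_{v\le u}r_{j,v},\qquad Z=\mathcal R(s)+(N-1)\mathcal R(t).$$
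By Lemma 5, with probability tending to one, $r(\mathcal C_i(u))>c\log u$ for all $i$ and both $u\in\{s,t\}$. On this event $Z\ge c(N-\epsilon)\log t$.

If in addition the window is not rooted, then no pair $(j,v)$ with $v\ge s$ lies in all $N$ cones $\mathcal C_i(t)$. In that case
$$cN\log t\le\sum_ir(\mathcal C_i(t))\le N\mathcal R(s)+(N-1)\big(\mathcal R(t)-\mathcal R(s)\big)=Z.$$
Thus $\mathbb EZ\ge c(N-\epsilon+q\epsilon-o(1))\log t$ along a subsequence. On the other hand, $\mathbb EZ\le(C(\theta)+o(1))(N-\epsilon)\log t$. Let $c\uparrow c^*(\theta)$.

The final assertion follows by comparing (a) and (b) with Theorem 1 in the Bernoulli model. ∎

#### 3) Proof of Theorem 3

(a) Fix $k\ne1$ and thresholds $\mu_k<\nu<y<\mu_1$. Let $B$ be the constant of Lemma 8(c) for arm 1 and threshold $y$. With $\beta$ from Lemma 6, choose $\rho\in(1/2,1)$ such that $\rho(1+\beta)>1$. Put $s=\lceil t^\rho\rceil$.

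Outside events whose probabilities are summable in $t$, the following three statements hold.

- By Lemma 6, $n_1(s)\ge2B\log t$.
- By Lemma 9 with $\zeta=1/2$ and by (3), $m_1^{(i)}(t)\ge n_1(s)/2\ge B\log t$ for all $i$.
- By Lemma 8(c), $\xi_1^{(i)}(t)>y$ for all $i$.

So the expected number of plays made with $\xi_1\le y$ is finite.

Every other play of arm $k$ has $\xi_k>y$. Put $L=\log T/d(\nu,y)$. At most $L+N$ of these plays have $m_k\le L$, by Lemma 7. The expected number with $\hat\mu_k>\nu$ is finite, by Lemma 8(a). If $m_k>L$ and $\hat\mu_k\le\nu$, then Fact 2 bounds the conditional probability of $\xi_k>y$ by $1/T$. Altogether,
$$\mathbb E[n_k(T+1)]\le\frac{\log T}{d(\nu,y)}+O(1).$$
Letting $\nu\downarrow\mu_k$ and $y\uparrow\mu_1$ gives $C\le c^*$ on every instance. The algorithm is therefore consistent, and its full simulation shows that $C\ge c^*$.

(b) Condition on a network in which $I_\epsilon(t)=[s,t)$ is not connected. Some nonempty set $S$ with $|S|\le N/2$ has no link to or from its complement during the window. The constants below do not depend on $t$ or on the network.

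Call a play of arm 1 *forced* if it is made before round $s$, or during $[s,t)$ by an agent of $S$. Let $F$ be the number of forced plays. Let $\mathsf Q$ be the law of the process in which forced plays return $0$ and all other plays behave as usual. Comparing likelihoods gives
$$\mathsf P(F\le f)\ge(1-\mu_1)^f\,\mathsf Q(F\le f).\tag{6}$$

Fix $0<y<\mu_2$ and let $L(v)=\log v/\log\frac1{1-y}$. Define the *ceiling* to be $L(s)$ before round $s$ and $L(t)$ afterwards. Call a forced play *exceptional* if the agent's parameter $b_1$ exceeds the ceiling, and let $F'$ count these plays.

*Reduction to exceptional plays.* We work under $\mathsf Q$. Before round $s$, consider the potential $\sum_i(b_1^{(i)}-L(s)-N)^+$. It starts at zero, and merging does not increase it by Fact 1. Only exceptional plays increase it, each by at most $N$. During $[s,t)$ the same is true of $\sum_{i\in S}(b_1^{(i)}-L(t)-N)^+$, because the matrices are block diagonal. Since $L(t)\ge L(s)$,
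$$\sum_{i\notin S}\big(b_1^{(i)}(s)-L(s)-N\big)^++\sum_{i\in S}\big(b_1^{(i)}(t)-L(t)-N\big)^+\le NF'.$$
Merging preserves sums, so $NF=\sum_{i\notin S}(b_1^{(i)}(s)-1)+\sum_{i\in S}(b_1^{(i)}(t)-1)$. Consequently
$$F\le\Big(1-\frac{|S|}N\Big)L(s)+\frac{|S|}NL(t)+N+F'\le\Big(1-\frac\epsilon2\Big)L(t)+F'+O(1).\tag{7}$$

*Exceptional plays with $\xi_1>y$.* An agent whose play of arm 1 would be forced has $a_1=1$. Its sample therefore exceeds $y$ with probability $(1-y)^{b_1}$. Above the ceiling, this is at most $1/s$ before round $s$ and at most $1/t$ afterwards. The expected number of such exceptional plays is at most $2N$.

*Plays of arm 1 with $\xi_1\le y$.* Lemmas 7 and 8 apply to arm 2 under $\mathsf Q$. Fix $\nu\in(y,\mu_2)$, and call $(i,u)$ *good* if $a_2^{(i)}(u)\ge\nu m_2^{(i)}(u)-B$. By Lemma 8(b), for a large constant $B$, all pairs are good with probability at least $3/4$.

Let $p=\mathsf Q(\xi_2^{(i)}(u)>y\mid\mathcal F_u)$. There is a constant $B'$ such that $(1-p)/p\le B'e^{-m_2/B'}$ at every good pair. For large $m_2$ this follows from Fact 2. For bounded $m_2$ it follows from $p\ge(1-y)^{m_2}$. As in [17], independence of the samples gives
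$$\mathsf Q(A_u^{(i)}=1,\ \xi_1\le y\mid\mathcal F_u)\le(1-p)\,\mathsf Q\Big(\max_{k\ne2}\xi_k\le y\ \Big|\ \mathcal F_u\Big)\le\frac{1-p}p\,\mathsf Q(A_u^{(i)}=2\mid\mathcal F_u).$$
By Lemma 7, the expected number of such plays at good pairs is at most $B'\sum_{n\ge1}(n+N)e^{-(n-1)/B'}$, which is finite.

Markov's inequality now bounds $F'$ by a constant with $\mathsf Q$-probability at least $1/2$. By (6) and (7), we have $F=O(\log t)$ with $\mathsf P$-probability at least a positive constant times
$$t^{-(1-\epsilon/2)\log(1-\mu_1)/\log(1-y)}.$$
On that event each agent of $S$ makes $t-O(\log t)$ suboptimal plays. Take $y$ close to $\mu_2$ and average over the network.

(c) If $\kappa=1$, then Theorem 2 gives $q_\epsilon(t)=0$ for all large $t$, and (a) applies. If $\kappa>1$, then Theorem 1 rules out the conclusion of (a). Hence, for some $\epsilon$, we have $q_\epsilon(t)=1$ infinitely often. The bound on $\beta$ in (b) is positive when $\mu_1$ is close enough to $\mu_2$. ∎

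#### 4) Proof of Corollary 1

Let $t_{n-1}<t\le t_n$ with $n$ large. If $j\ne i$ and $l=\mathrm{dist}_H(j,i)$ is finite, then $(j,s)\in\mathcal C_i(t)$ exactly when $s\le t_{n-l}$. Also $\log t_{n-l}/\log t_n\to\alpha^l$. So for any $v$ feasible in (2), the array $x_{j,s}=v_j/s$ is a cover of rate $\sum_jv_j$.

Conversely, take a cover of finite rate and put $v_j^n=X_j(t_n)/\log t_n$. These numbers are bounded. The cover condition at $t_n$ gives
$$\sum_j\alpha^{\mathrm{dist}_H(j,i)}\,v_j^{\,n-\mathrm{dist}_H(j,i)}\ge1-o(1),$$
where the sum is over agents at finite distance. Fixed shifts of $n$ do not affect limits of Cesàro averages. Hence any limit point of the Cesàro averages of $v^n$ is feasible in (2), and its sum is at most the rate. ∎

#### 5) Proof of Corollary 2

Assume $C(\theta)<\infty$. The cone $\mathcal C_i(t_n)$ consists of earlier plays of $i$ and of the sets $\{(h_l,s):s\le t_l\}$ for $l<n$. The values $r_{j,s}$ with $s\le t_l$ are independent of $h_l$, so the $l$-th set carries expected regret $R_\theta(t_l)/N$. Therefore
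$$\frac1N\sum_i\mathbb E\big[r(\mathcal C_i(t_n))\big]\le\frac1N\sum_{l\le n}R_\theta(t_l)\le\frac{2C(\theta)+o(1)}N\log t_n.$$
By Lemma 5, the left side is at least $(c^*(\theta)-o(1))\log t_n$. ∎

### C. Proof of Main Lemmata

#### 1) Proof of Lemma 1

Let $M(t)$ be the largest $M$ such that the first $M$ tests weigh at most $B\log t$. Since the weights tend to infinity, $M(t)=o(\log t)$. Let $V(t)$ be the total weight of wrong votes among the first $M(t)$ tests of all agents, whether or not those tests are executed. By (i), it bounds the weight of wrong votes cast by round $t\ge t_0$.

The tests are independent, and each reliable test contributes a factor of at most $2$ to $\mathbb Ee^{V(t)}$. Hence
$$\mathbb Ee^{V(t)}=O\big(2^{NM(t)}\big)=t^{o(1)}.$$
Step 3 selects a suboptimal arm only if $V(t)\ge(1+\delta)\log t$. This has probability at most $t^{-1-\delta+o(1)}$, so Step 3 contributes $O(1)$ regret.

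Similarly, $\mathsf P(V(2^{l+1})>\delta\log2^l)\le2^{-\delta l+o(l)}$. The Borel–Cantelli lemma and the monotonicity of $V$ give an almost surely finite $\tau\ge t_0$ after which $V(t)\le\delta\log t$. By (ii), the best arm then qualifies in Step 3, so Step 4 is not used after $\tau$.

The time $\tau$ depends only on the tests, so it is independent of the backups. Their regret is thus at most $N\,\mathbb E[R^\pi_\theta(\min(\tau,T))]\le NR^\pi_\theta(T)$. If $C^\pi(\theta)<\infty$, then $R^\pi_\theta(\min(\tau,T))/\log T$ is bounded and tends to zero almost surely. Dominated convergence completes the proof. ∎

#### 2) Proof of Lemma 2

Under either rule, the tests an agent starts by round $t$, except the last, weigh $O(\log t)$. Since $\omega_\ell$ is proportional to $\ell$, there are $O(\sqrt{\log t})$ such tests. Each has weight $O(\sqrt{\log t})$, and together they have length $t^{o(1)}$. This proves (i). It also shows that, for large $t$, the agent is not testing in some round $u\in[t/2,t]$.

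Under the reactive rule, the agent knows weight at least $\Lambda(u)\ge(1+2\delta)\log t$ in that round. This proves (ii), with constants independent of the network.

Under the planned rule, the same observation shows that the tests finished by $j$ before round $s$ weigh at least $(1+3\delta)X_j(s)-O(1)$, for every $s$. If $(j,s)\to(i,t)$, their votes are known to $i$ in round $t$. Take the largest such $s$ for each $j$ and sum. Agent $i$ then knows weight at least $(1+3\delta)x(\mathcal C_i(t))-O(1)$, which proves (ii) because $x$ is a cover.

Lemma 1 and the bound on the length of the tests give consistency. The set of tests started by round $T$ is independent of their runs. The $\ell$-th test costs at most $(C^\pi(\theta)+o(1))\,\omega_\ell/(1-\delta)$ as $\ell\to\infty$. Summing these costs and using Lemma 1 gives (4). ∎

#### 3) Proof of Lemma 3

After discarding finitely many batches, all weights are at least $1$. Let $z_n$ be the total length plus the total weight of $\mathcal B_n$. Let $n_l$ be the largest $n\le l$ with $z_n\le z_1\sqrt l$, so that $n_l\to\infty$. Run Algorithm 1 with one agent, the reactive rule, and the list of tests obtained by concatenating $\mathcal B_{n_1},\mathcal B_{n_2},\dots$.

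The tests started by round $t$, except the last, weigh less than $\Lambda(t)$. So only $O(\log t)$ batches are begun by then. These batches have total length $O(\log^{3/2}t)$ and total weight at most $\Lambda(t)+O(\sqrt{\log t})$. Conditions (i) and (ii) follow as in Lemma 2.

The cost of the tests is polylogarithmic at every instance. It is at most $(1+2\delta)h(\theta)\log T+o(\log T)$ when $h(\theta)<\infty$. Lemma 1 bounds the remaining regret. ∎

#### 4) Proof of Lemma 4

The arrays in the statement form a convex set $\mathcal X$, which is compact in the product topology. For $t\ge n$, consider the continuous affine functions
$$f_{i,t}(x)=x(\mathcal C_i(t))-\frac{\log t}{\kappa'}.$$
No $x\in\mathcal X$ makes all of them nonnegative, since $\kappa'x$ would then be a cover of rate at most $\kappa'$. By compactness, the same is true of some finite subfamily.

The image of $\mathcal X$ under this subfamily is compact, convex, and disjoint from the nonnegative orthant. Strict separation gives coefficients $y_{i,t}\ge0$ with $\max_{x\in\mathcal X}\sum y_{i,t}f_{i,t}(x)<0$. Since the inequality is strict and the image is bounded, we may take the coefficients to be positive rationals, and hence positive integers. Use them as multiplicities. ∎

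#### 5) Proof of Lemma 5

Suppose the event $\mathcal E_t=\{r(\mathcal C_i(t))\le c\log t\}$ has probability at least $\rho>0$ for infinitely many $t$. Here $r$ is computed at the fixed instance $\theta$, so $\mathcal E_t$ is a fixed set of networks. For each such $t$, define a test that draws a network conditioned on $\mathcal E_t$ and runs the cone test $(i,t)$ on it.

This test has length at most $Nt$ and weight $(1-\delta)\log t$. At $\theta$ it costs at most $c\log t$. At any instance $\theta'$ it errs with probability at most $R_{\theta'}(t)/(\rho(t-1)\Delta(\theta'))$, so it is reliable for large $t$.

Apply Lemma 3 to these tests, one per batch, with the full simulation as $\pi$. It gives $c^*(\theta)\le\frac{1+2\delta}{1-\delta}c$. This is false for small $\delta$. ∎

#### 6) Proof of Lemma 6

Fix $y\in(\mu_2,\mu_1)$. For $a,b\ge0$, let
$$D(a,b)=\begin{cases}(a+b)\,d\big(\frac a{a+b},y\big)&\text{if }a<y(a+b),\\0&\text{otherwise.}\end{cases}$$
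This function is continuous and homogeneous of degree one. The ratio $d(p,\mu_1)/d(p,y)$ is continuous and exceeds $1$ on $[0,y)$, and it diverges as $p\uparrow y$. Its infimum $\gamma$ therefore exceeds $1$. Choose $\sigma\in(0,1/4)$ with $\gamma(1-4\sigma)>1$. This choice does not depend on $B$.

Choose an integer $J\ge(N+2)B$ so large that, within $[0,B+1]^2$, moving each coordinate by at most $(N+2)B/J$ changes $D$ by at most $\sigma$. Put $t_l=\lceil t^{1-\sigma+l\sigma/(2J)}\rceil$ for $0\le l\le2J$.

Order the plays of arm 1 by round and then by agent, and read their rewards from an i.i.d. sequence with partial sums $S_n$. Consider three events.

- $E_1$: for every $l<J$, the conclusion of Lemma 9 holds on $[t_{2l},t_{2l+1})$ with $\zeta=1/J$. This fails with probability $O(t^{-3/2})$.
- $E_2$: we have $D(S_n,n-S_n)\le(1-4\sigma)\log t$ for all $n\le B\log t$. Fact 3 gives $\mathsf P(S_n=a)\le e^{-\gamma D(a,n-a)}$. So this fails with probability $O(t^{-\gamma(1-4\sigma)}\log^2t)$.
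- $E_3$: the conclusion of Lemma 8(c) holds for every $k\ne1$ with threshold $y$. This fails with probability $O(t^{-2})$.

It suffices to show that $E=E_1\cap E_2\cap E_3\cap\{n_1(t)\le B\log t\}$ has probability $O(t^{-2})$. Let $Z$ count the rounds $v<t$ with $\xi_1^{(1)}(v)>y$, and let $p_v=\mathsf P(\xi_1^{(1)}(v)>y\mid\mathcal F_v)$. We show that on $E$ the count $Z$ is far below $\sum_vp_v$.

In each round counted by $Z$, agent 1 plays either arm 1 or another arm whose sample exceeds $y$. On $E_3$, plays of the second kind have $m_k=O(\log t)$, so Lemma 7 bounds their number by $O(\log t)$. Hence $Z=O(\log t)$ on $E$.

On $E$, some block $[t_{2l},t_{2l+2})$ contains at most $B\log t/J$ plays of arm 1. Let $a$ and $b$ be the numbers of successes and failures of arm 1 in the network before that block. Let $h=\lceil(N+1)B\log t/J\rceil$. In any round $v\in[t_{2l+1},t_{2l+2})$, the plays before the block enter (3) with coefficients within $1/J$ of one. The plays inside the block enter with coefficients in $[0,N]$. Therefore
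$$a_1^{(1)}(v)\ge1+(a-h)^+,\qquad b_1^{(1)}(v)\le1+b+h.$$
By $E_2$, homogeneity and the choice of $J$, we have $D((a-h)^+,b+h)\le(1-3\sigma)\log t$ for large $t$. Fact 4 then gives $p_v\ge t^{-1+2\sigma}$. There are at least $t^{1-\sigma}$ such rounds, so $\sum_{v<t}p_v\ge t^\sigma$ on $E$.

Finally, $1-(1-e^{-1})p\le e^{-p/2}$, so successive conditioning gives $\mathbb E\exp\big(\frac12\sum_{v<t}p_v-Z\big)\le1$. Thus $\mathsf P(E)\le\exp(O(\log t)-t^\sigma/2)=O(t^{-2})$. ∎

### D. Proofs for Additional Lemmata

Lemmas 7 and 8 hold for every sequence of doubly stochastic matrices, with constants that do not depend on the sequence.

**Lemma 7.** *For every $L\ge0$, at most $L+N$ plays of arm $k$ are ever made by agents with $m_k\le L$.*

*Proof.* The potential $\sum_i(L+N-m_k^{(i)})^+$ starts below $N(L+N)$. Plays do not increase it, and neither does merging, by Fact 1. Each play in the statement decreases it by $N$. ∎

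**Lemma 8.** *Fix an arm $k$ and $\nu\in(0,1)$ with $\nu\ne\mu_k$.*

*(a) If $\nu>\mu_k$, the expected number of plays of $k$ made with $\hat\mu_k>\nu$ is finite.*

*(b) There is $\lambda\ne0$, with the sign of $\nu-\mu_k$, such that the following holds for each $z>0$. With probability at least $1-Ne^{|\lambda|-z}$, we have $\lambda(a_k^{(i)}(u)-\nu m_k^{(i)}(u))\le z$ for all $i$ and $u$.*

*(c) For $y\in(0,1)$ with $y\ne\mu_k$, there is $B$ such that the following holds with probability $1-O(t^{-2})$. Whenever $u\le t$ and $m_k^{(i)}(u)\ge B\log t$, the sample $\xi_k^{(i)}(u)$ lies strictly on the same side of $y$ as $\mu_k$.*

*Proof.* Let $Y$ be Bernoulli with mean $\mu_k$. For small $\lambda$ of the stated sign, $g=1-\mathbb Ee^{\lambda N(Y-\nu)}$ is positive. Put $M_i(u)=\exp\big(\lambda(a_k^{(i)}(u)-\nu m_k^{(i)}(u))\big)$ and $M=\sum_iM_i$, so that $M(1)\le Ne^{|\lambda|}$. By Fact 1,
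$$\mathbb E[M(u+1)\mid\mathcal F_u]\le M(u)-g\sum_iM_i(u)\,\mathsf P(A_u^{(i)}=k\mid\mathcal F_u).$$
Summing over $u$ proves (a), since $M_i\ge1$ at the plays in question. The maximal inequality for nonnegative supermartingales proves (b).

For (c), suppose $y>\mu_k$; the other case is symmetric. Choose $\mu_k<\nu<\nu'<y$ and apply (b) with $z=2\log t$. For large $B$, on that event, $m_k\ge B\log t$ implies $\hat\mu_k\le\nu'$. When both of these inequalities hold, Fact 2 bounds the conditional probability of $\xi_k\ge y$ by $t^{-Bd(\nu',y)}\le t^{-3}$. Take a union bound over the $Nt$ pairs $(i,u)$. ∎

**Lemma 9.** *Assume the hypothesis of Theorem 3(a). Fix $0<\rho<\rho'\le1$ and $\zeta>0$. With probability $1-O(t^{-2\rho})$, we have $|N\Phi(v,u)_{ij}-1|\le\zeta$ for all $i,j$, all $u\le\lceil t^\rho\rceil$ and all $v\ge\lceil t^{\rho'}\rceil$.*

*Proof.* We follow [19]. For doubly stochastic $W$ and $z\in\mathbb R^N$,
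$$\|z\|^2-\|Wz\|^2=\sum_i\sum_{j<l}W_{ij}W_{il}(z_j-z_l)^2.$$
Let $z\ne0$ have sum zero. Two consecutive values in its sorted list differ by at least $\|z\|/N^{3/2}$. Split the agents at this gap, and apply the matrices of a connected window in turn.

Until a link crosses the split, each side averages within itself, and the gap does not shrink. When a link first crosses, some row gives weight at least $w$ to an agent on each side. So the window multiplies $\|z\|^2$ by at most $1-w^2/N^3$. No step increases the norm.

Apply this to $z=e_j-\mathbf 1/N$. The conclusion holds once $[\lceil t^\rho\rceil,\lceil t^{\rho'}\rceil)$ contains $n$ disjoint connected windows, where $n$ depends only on $N,w,\zeta$. If $\rho'(1-\epsilon)^n>\rho$, this interval contains $n$ consecutive windows of the form $I_\epsilon(\cdot)$. Each fails to be connected with probability $O(t^{-2\rho})$. ∎

### E. Facts

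**Fact 1.** If $W$ is doubly stochastic and $\phi$ is convex, then $\sum_i\phi((Wz)_i)\le\sum_i\phi(z_i)$. This is Jensen's inequality applied to each row.

**Fact 2.** Let $\xi\sim\mathsf{Beta}(a,b)$, $m=a+b$ and $p=a/m$. Then $\mathsf P(\xi\ge y)\le e^{-md(p,y)}$ for $y>p$, and $\mathsf P(\xi\le y)\le e^{-md(p,y)}$ for $y<p$.

To see this, write $\xi=\Gamma_a/(\Gamma_a+\Gamma_b)$ with independent Gamma variables. Apply Markov's inequality to $\exp\big(s((1-y)\Gamma_a-y\Gamma_b)\big)$ with $s=\frac{y-p}{y(1-y)}$. Its mean is $(y/p)^a\big((1-y)/(1-p)\big)^b=e^{-md(p,y)}$.

**Fact 3** ([22, Ch. 11]). For integers $0\le a\le n$ with $n\ge1$,
$$\frac{e^{-nd(a/n,p)}}{n+1}\le\mathsf P(\mathsf{Bin}(n,p)=a)\le e^{-nd(a/n,p)}.$$

**Fact 4.** The law $\mathsf{Beta}(a,b)$ is stochastically increasing in $a$ and decreasing in $b$. For integers $a,b\ge0$ with $n=a+b$, and with $D$ as in the proof of Lemma 6,
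$$\mathsf P(\mathsf{Beta}(1+a,1+b)>y)=\mathsf P(\mathsf{Bin}(n+1,y)\le a)\ge\frac{1-y}{n+1}\,e^{-D(a,b)}.$$
The case $n=0$ is immediate. Otherwise, require the last trial to fail and apply Fact 3 to the remaining $n$ trials. When $a/n\ge y$, first raise their success probability to $a/n$.
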